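# One greedy sweep is asymptotically the luckiest local heuristic: the optimal restart exponent for random k-Satisfiability at large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for large $k$, the best exponential rate at which a local heuristic can solve random $k$-SAT by chance. A local heuristic sets each variable from its neighbourhood in the formula and from finite-valued random seeds. Its radius is arbitrary but independent of the number $N$ of variables. At clause ratio $\alpha=\kappa\,2^k\ln k/k$, with $\kappa\ge1$ and $\alpha<2^k\ln2-k$, the best success probability is
$$\exp\Big\{-N\,\frac{\ln k}{k}\big[\kappa-(1+o_k(1))\,S(\kappa)\big]\Big\},\qquad S(\kappa)=\sqrt\kappa+\tfrac12\ln\kappa+(\sqrt\kappa-1)^2\ln\Big(1-\frac1{\sqrt\kappa}\Big).$$
The upper bound is uniform in the radius and holds on average over formulas. A linear-time greedy sweep attains it on almost every formula. The same expression therefore gives the least number of restarts needed by a local heuristic.

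---

A fast randomized procedure that almost always fails can still serve as a solver, since it can be rerun until it succeeds. Its cost is then governed by a large deviation exponent. Cocco and Monasson [1] calculated this exponent, by physicists' methods, for the first descent of the DPLL algorithm on random 3-SAT, and found restarts to be exponentially faster than backtracking. Montanari and Zecchina [2] studied the same effect for vertex cover. Subexponential algorithms for $k$-SAT have recently been announced [3], and the success probability of polynomial-time procedures has been proposed as a measure of hardness in place of running time [4].

The calculation of [1] concerns one given heuristic. In this letter we ask how much restarts can achieve when the heuristic itself is optimized. We answer this for large $k$ and for the whole class of local heuristics.

A random $k$-SAT formula has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent clauses, each on $k$ distinct uniform variables with uniform signs. We write
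$$L=\ln k,\qquad a=\alpha/2^k=\kappa L/k .$$
Solutions exist with high probability (w.h.p.) up to $\alpha=2^k\ln2-O(1)$ [5]. A blind guess is a solution with probability about $e^{-aN}$. A polynomial-time algorithm succeeds for fixed $\kappa<1$ [6].

Bresler and Huang [7] showed that for $\kappa>\kappa^*\approx4.911$, local algorithms succeed with probability at most $\exp(-\tilde\Omega(N^{1/3}))$, and conjectured failure for every $\kappa>1$. Near the satisfiability threshold, the exponent of blind guessing was improved by $\Omega(L/k)$ by Vyas [8], and by $\Omega(L^2/k)$ by Lincoln and Yedidia [9], who search exhaustively around promising guesses. To our knowledge, no matching bounds on the exponent were known.

We define locality through message passing. Every variable receives an i.i.d. seed from a finite set. Its occurrences, called its *ports*, are numbered in random order. Its colour $y^0$ consists of its seed and its degree. Its colour $y^{\rho+1}$ consists of $y^\rho$ and one message per port. The message lists the position of the port in its clause, the signs of that clause, and the colours $y^\rho$ and port numbers of its $k$ occurrences.

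A heuristic is *local* if, for some $R$, it gives equal values to variables of equal colour $y^R$, with $o(N)$ variables excepted. The radius $R$ and the seed distribution may depend on $k$ and $\alpha$ in any way, but not on $N$. The rule converting colours into values is unrestricted and may depend on the entire formula. The class includes belief or survey propagation, decimation in batches, and parallel local search, each run for any fixed number of rounds with finite seeds.

**Theorem.** *Let $S$ be as in the abstract, with $S(1)=1$. For every $\varepsilon>0$ there is $k_0$ such that the following holds for $k\ge k_0$ and $2^kL/k\le\alpha<2^k\ln2-k$.*

*(i) For every local heuristic and all large $N$, the success probability, averaged over formulas, is at most $\exp\{-N[\kappa-(1+\varepsilon)S(\kappa)]L/k\}$.*

*(ii) There is a linear-time local heuristic, a single greedy sweep, whose success probability is, w.h.p. over the formula, at least $\exp\{-N[\kappa-(1-\varepsilon)S(\kappa)]L/k\}$.*

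By Markov's inequality, (i) bounds from below the number of restarts on a typical formula, and (ii) matches that bound. Three consequences describe the shape of the answer.

- The derivative of $\kappa-S(\kappa)$ with respect to $\sqrt\kappa$ is $2(\sqrt\kappa-1)[1-\ln(1-\kappa^{-1/2})]>0$. Our class thus fails for every fixed $\kappa>1$, the threshold conjectured in [7], at an exponential rate that no increase of the radius removes.
- Since $S(4)=2$, at $\kappa=4$ the optimal number of restarts is, to leading order in the exponent, the square root of the number of blind guesses.
- For fixed $0<a<\ln2$ the optimal exponent is $a-(\frac12+o_k(1))\ln^2k/k$.

To prove (i), we deliver the messages very gradually and watch the output become predictable. An entropy functional decreases along this process. It adapts Bowen's functional and its monotonicity under splittings [10]; see also [11]. We bound the progress made in a short interval by copying that progress many times, an idea that comes from multi-overlap arguments [12]. To prove (ii), we compare the sweep with a time-reversed process, in the manner of Jarzynski and Crooks [13], and use the planting argument of Achlioptas and Coja-Oghlan [14].

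Limits are taken with $N\to\infty$ first and $k\to\infty$ next. It suffices to treat a sequence along which $\kappa\to\kappa_0\in[1,\infty]$. Error terms in $k$ never depend on the heuristic. Exponentially small probabilities are computed with independent uniform literals, since forbidding repeated variables in a clause costs only a factor bounded in $N$.

We begin with (i). Suppose that a local heuristic succeeds with probability at least $e^{-\zeta N}$ for infinitely many $N$, where $0\le\zeta\le a$. We must show that
$$\kappa-\zeta k/L\le(1+o(1))\,S(\kappa).\tag{1}$$
This is trivial if $\kappa_0=1$, so let $\kappa_0>1$. Add to each seed an independent uniform *tag* in $\{1,\dots,2^{k+1}\}$, which the heuristic ignores. We may assume that each tag is carried by at most $2^{-k}N$ variables.

Two properties hold outside probability $O(e^{-2N})$, by a tail bound and a union bound over the $2^N$ sets of variables. First, $\sum_x|\deg x-kM/N|\le2^{-k/2}kM$. Second, for each $\delta>0$ there is $\delta'>0$ such that any $\delta'N$ variables have at most $\delta N$ occurrences.

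Delete all clauses containing a variable of degree above a large constant $d_{\max}$, and recompute the colours. There are at most $kM/d_{\max}$ such variables. Apply the second property repeatedly to their successive neighbourhoods. For large $d_{\max}$, at most $8^{-k}N$ clauses are deleted, and the variables that are exceptional or change colour have at most $8^{-k}N$ occurrences. Success therefore yields an assignment $\tau$ that is a function of the new colours and violates at most $8^{-k}N$ clauses. We keep the letters $\alpha,a,\kappa$ for the reduced formula, as they change negligibly.

There are now finitely many colours. Hence one choice of the function $\tau$ and of the frequencies of colours and coloured clauses has probability at least $e^{-\zeta N}/\mathrm{poly}(N)$. Pass to a subsequence on which these data converge.

Let $Y$ be the colour $y^R$ of a uniform variable. For a uniform clause, let $Y_i$ and $J_i$ be the colour and port number at position $i$. Then
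$$\alpha\sum_{i=1}^k\mathbb P(Y_i=y,\ J_i=j)=\mathbb P(Y=y)\qquad(1\le j\le\deg y).\tag{2}$$
The rest of the proof of (i) concerns these finite distributions only.

A *labelling* is a finite-valued random label $Z$ of the uniform variable, together with labels $Z_1,\dots,Z_k$ of the uniform clause, that determines $y^0$ and satisfies (2). Let $C(Z)$ consist of the signs of the clause and the pairs $(Z_i,J_i)$. Let $\Pi$ be the reference law, and its expectation, under which the signs are uniform and the pairs are independent, each distributed as a uniform occurrence. By the degree bound, the label of a uniform occurrence is within $O(2^{-k/2})$ of $Z$ in total variation. With $H$ the Shannon entropy, define
$$B(Z)=H(Z\mid y^0)-\alpha\,\mathrm{KL}\big(C(Z)\,\|\,\Pi\big).$$

Given seeds and degrees, the reduced formula is a uniform matching of ports to clause positions, with uniform signs. At most $e^{NH(Y\mid y^0)+o(N)}$ colourings refine $y^0$ with the required frequencies. By Stirling's formula, each produces the required clause frequencies with probability $e^{-N\alpha\mathrm{KL}+o(N)}$. Therefore
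$$B(Y)\ge-\zeta.\tag{3}$$

Let $Z$ and $(Z,W)$ be labellings. Write $\langle\cdot\rangle_Z$ for the average, at fixed $C(Z)$, over *independent* $W_i$ drawn from the law of $W$ given $Z=Z_i$. Let $D(W\mid Z)$ be the mean relative entropy of the true law of $(W_1,\dots,W_k)$ given $C(Z)$ with respect to this product law. The chain rule gives
$$B(Z,W)=B(Z)+H(W\mid Z)-\alpha D(W\mid Z).\tag{4}$$
The Gibbs variational inequality then gives, for any function $\varphi$ of $C(Z,W)$,
$$B(Z,W)+\alpha\,\mathbb E\varphi\le B(Z)+H(W\mid Z)+\alpha\,\mathbb E\ln\langle e^\varphi\rangle_Z.\tag{5}$$

We now slow down the message passing. Within each round, treat the pairs (tag, port number) one at a time. At each step, the variables with that tag read their message on that port. This gives increasingly fine labellings $Y_0=y^0,Y_1,\dots,Y_T=Y$, and each step affects a fraction at most $2^{-k}$ of the variables. From here on, a subscript on $Y$ denotes one of these stages.

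**Lemma 1.** *If $(Y_t,W)$ is a labelling, then $B(Y_{t'},W)$ is nonincreasing in $t'\le t$. In particular $B(Y_t)\le0$, and $B(Y_t,W)\ge-\zeta$ whenever $W$ is a function of $Y$.*

*Proof.* Let $Z=(Y_{t'},W)$, and let $\iota$ be the message read at the next step, taken to be empty for the other variables. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. In $D(\iota\mid Z)$, keep only the positions $i$ occupied by the port being read. There $\iota_i$ is determined by $C(Z)$, so the position contributes $-\ln\mathbb P(\iota=\iota_i\mid Z=Z_i)$. By (2), these terms add up in expectation to $H(\iota\mid Z)/\alpha$. Thus (4) gives $B(Z,\iota)\le B(Z)$. The last assertions follow from $B(Y_0)\le0$ and (3). ∎

An *assignment* will mean a Boolean function $\sigma$ of $Y$. Let $p_t(\sigma)\le\frac12$ be the probability of its less likely value given $Y_t$. Its *uncertainty* at stage $t$ is $x_t(\sigma)=\mathbb E[p_t(1-p_t)]$.

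The uncertainty decreases to zero in steps of at most $2^{-k}$, and $|x_t(\sigma)-x_t(\sigma')|\le\mathbb P(\sigma\ne\sigma')$. Treating $p\le1/L$ and $1/L<p\le\frac12$ separately gives $p\ln(e/p)\le Lp(1-p)+3/k$. Hence
$$H(\sigma\mid Y_t)\le L\,x_t(\sigma)+3/k.\tag{6}$$

Call $\sigma$ *near* if $\mathbb P(\sigma\ne\tau)\le L/k$. Let $*$ be the last stage with $x_t(\tau)\ge7L/k$, or $0$ if there is none. For near $\sigma$:

- $H(\sigma\mid Y_*)=O(L^2/k)$;
- every stage $t$ with $x_t(\sigma)\le L/k$ satisfies $t\ge*$;
- if $*>0$, then $x_*(\sigma)\ge6L/k$.

Let $\chi_\sigma$ be the indicator that $\sigma$ violates the clause, and abbreviate $\langle\cdot\rangle_{Y_t}$ to $\langle\cdot\rangle_t$. At stage $*$ the output is still so uncertain that the clauses it might violate look random, in the following sense.

**Lemma 2.** *Let $0\le w<1$ be a function of $C(Y_*)$ with $w\le\sqrt k\,\langle\chi_\sigma\rangle_*$ for some near $\sigma$. Suppose $w$ is within $4^{-k}$ of a function of the signs and of $U_1,\dots,U_k$, where $U$ is a function of $Y_*$ with at most $e^{k^3}$ values. Then*
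$$B(Y_*)+\alpha\,\mathbb E\ln(1-w)\le-\alpha\,\Pi w+O(k^{-2}).$$

*Proof.* If $*=0$, the Gibbs inequality bounds the left side by $\alpha\ln\Pi(1-w)$.

Let $*>0$. The left side is at most $-\alpha\mathbb Ew$, and at a cost $O(2^{-k})$ we may replace $w$ by a nonnegative approximant. We have
$$\alpha\,\Pi w^2\le2ka\big(1-2x_*(\sigma)+O(2^{-k/2})\big)^k+O(2^{-k})=O(k^{-11}).$$
By Lemma 1, $\alpha\mathrm{KL}(C(Y_0,U)\|\Pi)=H(U\mid Y_0)-B(Y_0,U)\le k^3+1$. The Gibbs inequality for the function $-k^5w$ now gives
$$-k^5\alpha\,\mathbb Ew\le k^3+1-k^5\alpha\,\Pi w+\tfrac12k^{10}\alpha\,\Pi w^2.\qquad∎$$

We next trace the output backwards through a chain of predictions. The chain is used only when $\kappa\le\exp(L^{1/10})$, which we call the *moderate* case. Fix a constant $0<s\le1$ and put
$$r=\kappa^{-1/2},\quad u_0=1-\frac1{\kappa L},\quad\eta=e^{-\sqrt L},\quad n=\lceil L^{1/8}\rceil,\quad s_0=\ln\frac{u_0}r,\quad s_1=\dots=s_{n-1}=s.$$

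Start from $\sigma_0=\tau$ and $t_0=T$. Given $\sigma_j$ and $t_j$, let $m_t=\mathbb E[p_t(\sigma_j);\,p_t(\sigma_j)\le\eta]$. Let $t_{j+1}$ be the largest $t\le t_j$ such that
$$m_t\ge(s_j-2\eta^{1/3})/k,\qquad\text{or}\qquad x_t(\sigma_j)\ge L^{1/4}/k,\qquad\text{or}\qquad t=0.$$
Step $j$ is *regular* if the first condition holds and the second does not. In that case, let $\sigma_{j+1}$ be the majority value of $\sigma_j$ on the classes of $Y_{t_{j+1}}$ where $p_{t_{j+1}}(\sigma_j)\le\eta$, and let $\sigma_{j+1}=\sigma_j$ elsewhere. Otherwise the chain stops.

By construction, the first two conditions fail at $t=t_j$, so their thresholds are overshot by at most $2^{-k}$. All the $\sigma_j$ are therefore near. The classes with $p_t>\eta$ carry entropy at most $2\ln(e/\eta)\,x_t=O(L^{3/4}/k)$. With Lemma 1 and the inequality preceding (6), this gives
$$-\zeta\le B_j:=B(Y_{t_j},\sigma_j)\le O(L^{3/4}/k),\qquad H(\sigma_j\mid Y_{t_{j+1}})\le(s_j+o(1))L/k.\tag{7}$$

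A heuristic could deliberately violate clauses that it knows it will repair later. We leave such clauses out of the count. For a regular step $j$, and a literal of given sign whose variable has $Y_*=y$, let $\rho_j$ be the probability that $\sigma_j\ne\sigma_{j+1}$, given $Y_*=y$ and given that $\sigma_{j+1}$ falsifies the literal. Set it to $0$ if the condition is null. It is at most $\eta$, and we round it up to a multiple of $16^{-k}$.

A clause is *kept* if, for every regular $j$, the $\rho_j$ of its literals sum to at most $s_j-\eta^{1/3}$. Outside the moderate case all clauses are kept. Put
$$\chi^\circ_\sigma=\chi_\sigma\mathbf 1\{\text{kept}\},\qquad V(\sigma)=\alpha\,\mathbb E\chi^\circ_\sigma.$$

Let $\sigma$ be near. Under $\Pi$ conditioned on $\chi_\sigma=1$, the sum of the $\rho_j$ has independent terms bounded by $2\eta$, and mean $s_j-2\eta^{1/3}+O(\eta L)$. By Bernstein's inequality, the clause is dropped with probability at most $n\exp(-\Omega(\eta^{-1/3}/L))$. Thus
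$$\alpha\,\Pi\chi^\circ_\sigma=a-O(k^{-2}).\tag{8}$$

In each use of Lemma 2 below, $w$ is $\mathbf 1\{\text{kept}\}$ times a multilinear function of conditional probabilities given $Y_*$. We take for $U$ the list of these probabilities, rounded to multiples of $16^{-k}$, together with the $\rho_j$. This list has fewer than $k$ entries, so the approximation hypothesis holds.

The next lemma says that once the uncertainty is large enough, the advantage over blind guessing is at most the remaining entropy.

**Lemma 3.** *Let $\sigma$ be near and $x=x_t(\sigma)\le L/k$. Suppose that $t=0$ or $kx\ge\frac12\ln\kappa+3\ln L$. Then, for $0<u<1$,*
$$B(Y_t,\sigma)+V(\sigma)\ln(1-u)+au\le H(\sigma\mid Y_t)+O(1/k).$$

*Proof.* By (5), it suffices to show that
$$B(Y_t)+\alpha\,\mathbb E\ln\big(1-u\langle\chi^\circ_\sigma\rangle_t\big)\le-au+O(1/k).\tag{9}$$
If $t=0$, then $*=0$, and (9) follows from Lemma 2 and (8).

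Otherwise let $W$ count the true values among $g=\lceil L\rceil$ independent samples from the law of $\sigma$ given $Y_t$. In a clause, draw these samples independently at the $k$ positions. Then $D(W\mid Y_t)=0$, so $B(Y_t)\le B(Y_t,W)\le B(Y_*,W)$. Also $H(W\mid Y_*)\le gH(\sigma\mid Y_*)=O(L^3/k)$.

Let $f_i$ be the fraction of samples falsifying literal $i$. Take $\varphi=-L^3\,\mathbf 1\{\text{kept}\}\prod_if_i$ and $w=1-\langle e^\varphi\rangle_*\le L^3\langle\chi_\sigma\rangle_*$. We have
$$\alpha\,\Pi\prod_if_i^2=a\big(1-2(1-1/g)x+O(2^{-k/2})\big)^k=O(ae^{-2kx})=O(L^{-5}/k).$$
Hence $\alpha\Pi w\ge L^3a-O(L/k)$ by (8). Now (5) and Lemma 2 give
$$B(Y_t)-L^3\alpha\,\mathbb E\langle\chi^\circ_\sigma\rangle_t\le-L^3a+O(L^3/k).$$
Multiplying by $u/L^3$ and using $B(Y_t)\le0$ proves (9). ∎

Outside the moderate case, this already proves (1). Let $t$ be the last stage with $kx_t(\tau)\ge\frac12\ln\kappa+3\ln L$, or $0$ if there is none. Apply Lemma 3 with $u=u_0$, and use $B(Y_t,\tau)\ge-\zeta$, $V(\tau)\le8^{-k}$ and (6). The result is
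$$\kappa-\zeta k/L\le\tfrac12\ln\kappa+O(\ln L)=(1+o(1))S(\kappa).$$

In the moderate case we follow the advantage along the chain. Define
$$G_j(u)=\frac kL\Big[B_j+V(\sigma_j)\ln(1-u)+au\Big]_+,$$
and set $G_j=0$ if the chain has stopped before $\sigma_j$ is defined. The central estimate is the following.

**Lemma 4.** *Uniformly in $j<n$ and $0<u\le u_0$,*
$$G_j(u)\le G_{j+1}(ue^{-s_j})+s_j+o(1).$$

*Proof.* If the chain stops at step $j$, use Lemma 1, Lemma 3 and (7). Assume then that the step is regular and that $G_j(u)>0$. Write
$$\sigma=\sigma_{j+1},\quad Z=(Y_{t_{j+1}},\sigma),\quad\xi=\mathbf 1\{\sigma_j\ne\sigma\},\quad p(Z)=\mathbb P(\xi=1\mid Z)\le\eta,$$
$$q=e^{-s_j},\quad\theta=-\ln(1-u),\quad\theta'=-\ln(1-uq),\quad\ell=\lceil\kappa L^2\rceil.$$
Any fixed power of $\ell$, $\kappa$, $L$ or $e^\theta$ is $o(\eta^{-1/3})$. By Lemma 1, $B_j\le B(Y_{t_{j+1}},\sigma_j)=B(Z,\xi)$.

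*Optimizing the flips.* Among all labellings $(Z,\xi)$ with the same $Z$ and the same $p(Z)$, choose one that maximizes
$$A=B(Z,\xi)-\theta V(\sigma\oplus\xi).$$
Then $A\ge B_j-\theta V(\sigma_j)\ge-a$. By (4) and (7), $\alpha D(\xi\mid Z)=O(\kappa L^2/k)$.

The maximization is over the laws $\nu_C$ of $(\xi_1,\dots,\xi_k)$ given $C=C(Z)$. It is concave, with one linear constraint (2) for each *class*, that is, each value of $(Z_i,J_i)$. The product law is feasible and lies in the relative interior. Lagrange multipliers therefore give
$$\nu_C\propto e^{-\theta\chi^\circ_{\sigma\oplus\xi}}\prod_i\omega(Z_i,J_i)^{\xi_i}$$
for some $\omega\ge0$. Within a class, the odds of $f_i=\nu_C(\xi_i=1)$ vary by a factor at most $e^{2\theta}$, and the class average of $f_i$ is $p(Z_i)$. Hence $f_i\le2e^{2\theta}\eta$. For Bernoulli laws $(f-p)^2\le2\max(f,p)\,\mathrm{KL}(f\|p)$, so
$$\sum_i\mathbb E\big(f_i-p(Z_i)\big)^2\le4e^{2\theta}\eta\,D(\xi\mid Z).\tag{10}$$

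*Copying the flips.* In each clause, draw $\ell$ independent samples from $\nu_C$. On average over a class, the vector of $\ell$ bits at a position has a law $\bar\nu$, which is a mixture of the laws $\mathrm{Bern}(f_i)^{\otimes\ell}$. By Taylor's formula, $\bar\nu$ is within total variation $\ell^2\operatorname{Var}(f_i)$ of $\mathrm{Bern}(p)^{\otimes\ell}$, where the variance is taken in the class.

Apply, independently at each position, the Markov kernel of a maximal coupling from $\bar\nu$ to $\mathrm{Bern}(p)^{\otimes\ell}$. This restores (2). It yields a labelling $(Z,\Xi)$, with $\Xi=(\xi^1,\dots,\xi^\ell)$, in which the bits of a variable are independent $\mathrm{Bern}(p(Z))$ given $Z$.

Before the correction, the mean relative entropy with respect to the product of the laws $\mathrm{Bern}(p)^{\otimes\ell}$ is $\ell D(\xi\mid Z)$. It can only decrease if these laws are replaced by the true class averages $\bar\nu$. Data processing then gives $D(\Xi\mid Z)\le\ell D(\xi\mid Z)$.

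Each corrected position changes the number of violating copies by at most $\ell$. By (10), the correction changes $\theta\sum_bV(\sigma\oplus\xi^b)$ by at most $4\theta\ell^3e^{2\theta}\eta\,\alpha D(\xi\mid Z)=o(1/k)$. Take
$$\varphi=\ell\theta'\chi^\circ_\sigma-\theta\sum_{b=1}^\ell\chi^\circ_{\sigma\oplus\xi^b}.$$
Since $B(Z)=B_{j+1}$, we obtain
$$B(Z,\Xi)+\alpha\,\mathbb E\varphi\ge B_{j+1}+\ell\big[A-B_{j+1}+\theta'V(\sigma)\big]-o(1/k).\tag{11}$$

*Bounding the copies from stage $*$.* Consider a kept clause. To compute $\langle e^\varphi\rangle_*$, first draw the $Z_i$ independently, and then all the bits independently. Given the $Z_i$, let $P$ be the probability that one copy violates the clause. The conditional mean of $e^\varphi$ is $(1-uP)^\ell e^{\ell\theta'\chi_\sigma}$.

If $\sigma$ satisfies the clause, then $P\le\eta$, and this mean is at most $1-\ell u(1-\ell\eta)P$.

If $\sigma$ violates it, then $P=\prod_i(1-p_i)\ge e^{-(1+\eta)\sum_ip_i}$, where $p_i=p(Z_i)$. The function $y\mapsto\ell\ln(1-ue^{-y})$ is increasing and concave, with slope $c\le\ell/s_j$ at $y=s_j$. Hence
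$$(1-uP)^\ell e^{\ell\theta'}\le\exp\Big\{c\Big[(1+\eta)\sum_ip_i-s_j\Big]\Big\}.$$
Given that $\sigma$ violates the clause, the $p_i\in[0,\eta]$ are independent. Because the clause is kept, their means sum to at most $s_j-\eta^{1/3}$. The right side therefore has mean at most
$$\exp\big\{c\,[(1+\eta)(1+2c\eta)(s_j-\eta^{1/3})-s_j]\big\}\le1.$$

Together the two cases give $\langle e^\varphi\rangle_*\le1-w$, where
$$w=\ell u(1-\ell\eta)\big\langle\chi^\circ_{\sigma_j}(1-\chi_\sigma)\big\rangle_*.$$
Since $k\,\mathbb P(\xi=1)=s_j-O(\eta^{1/3})$, (8) gives $\alpha\Pi w\ge\ell\,[au(1-q)-O(1/k)]$. Moreover,
$$H(\sigma,\Xi\mid Y_*)\le H(\sigma\mid Y_*)+\ell H(\xi)\le O(L^2/k)+\ell(s_jL+3)/k.$$
By Lemma 1, (5) and Lemma 2, the left side of (11) is at most
$$O(L^2/k)+\ell\,[\,s_jL/k-au(1-q)+O(1/k)\,].$$
Divide by $\ell$ and use $B_{j+1}\ge-\zeta$. This gives
$$A+au\le B_{j+1}-\theta'V(\sigma)+auq+s_jL/k+O(1/k),$$
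which proves the lemma. ∎

The function $S$ now comes from a fixed-point calculation. The first step of the chain gives
$$\kappa-\zeta k/L\le G_0(u_0)+o(1)\le\tfrac12\ln\kappa+G_1(r)+o(1).\tag{12}$$
For the other steps put $q=e^{-s}$ and $\lambda=\ln(1-rq)/\ln(1-r)$. By convexity, $\lambda\le q$. Since $B_j\le o(L/k)$ by (7), the definition of $G_j$ gives
$$G_j(rq)\le\lambda G_j(r)+\kappa r(q-\lambda)+o(1).$$
Combining this with Lemma 4, we get
$$G_j(r)\le\lambda G_{j+1}(r)+s+\kappa r(q-\lambda)+o(1)\qquad(1\le j<n).$$
Also $G_n(r)\le\sqrt\kappa+o(1)$, and $\lambda^{n-1}\sqrt\kappa\to0$ in the moderate case. Therefore
$$G_1(r)\le\frac{s+\kappa r(q-\lambda)}{1-\lambda}+o(1).$$

If $\kappa_0=\infty$, then $q-\lambda=O(r)$, so $G_1(r)=O(1)$. If $\kappa_0<\infty$, let $s\to0$ after $k\to\infty$. Then $1-\lambda\sim sr/[(1-r)|\ln(1-r)|]$, and the bound tends to $\sqrt\kappa+(\sqrt\kappa-1)^2\ln(1-r)$. In both cases (12) gives (1), and part (i) is proved.

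We turn to the procedure that attains this bound. For a current assignment, write the number of violated clauses as $vaN$. The *score* $\Delta$ of a variable is the decrease in this number caused by flipping it. The procedure has two parameters, a threshold function $\Theta$ and a large integer $K$, both independent of $N$.

> **Greedy sweep.** Give each variable a uniform value and a uniform batch number in $\{1,\dots,K\}$. Process batches $1,\dots,\lfloor K/L^2\rfloor$ in order. At the start of a batch, compute $v$ and the scores of its variables. Flip each of them independently, with probability $\frac12$ if $\Delta\ge\Theta(v)$ and with probability $k^{-2}$ otherwise.

A sweep is local and takes linear time. It is rerun with fresh seeds until its output is a solution.

Put $\mu=ak=\kappa L$. A flip typically repairs about $\mu v$ clauses and breaks about $\mu$. We choose the threshold so that high scores are rare, while flips that undo a high score are easy to find.

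**Lemma 5.** *Given $\varepsilon>0$, there is $\gamma>0$ with the following property. For large $k$ there are $v_+<1$ and continuous functions $\Theta$, $d>0$ and $\beta\le1-2\gamma$ on $[0,v_+]$ such that, whenever $\Delta$ is a difference $\mathrm{Poi}(\mu')-\mathrm{Poi}(\mu)$ of independent variables with $|\mu'-\mu v|\le5\sqrt\mu$,*

*(a) $\mathbb P(\Delta\ge\Theta(v)-1)\le1/k$;*

*(b) $\mathbb P(|\Delta+d(v)|\le\gamma d(v))\ge k^{-\beta(v)}$.*

*Moreover $(1-\gamma)d\ge\Theta+1$, and*
$$\mu\int_0^{v_+}\frac{dv}{d(v)}=O(L),\qquad\mu\int_0^{v_+}\frac{1-\beta(v)-2\gamma}{(1+\gamma)\,d(v)}\,dv\ge(1-\varepsilon/2)\,S(\kappa).\tag{13}$$

*Proof.* If $\kappa_0=\infty$, take $v_+=1-4/\sqrt\kappa$, $d=\mu(1-v)$, $\Theta=1$ and $\beta=\gamma$. Chernoff's bound $\mathbb P(\Delta\ge0)\le e^{-(\sqrt\mu-\sqrt{\mu'})^2}$ gives (a), and Chebyshev's inequality gives (b). Finally $\mu\int dv/d=\ln(\sqrt\kappa/4)\sim S(\kappa)$.

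Let $\kappa_0<\infty$. In this proof write $\kappa$ for $\kappa_0$, and put $r=\kappa^{-1/2}$ and $v_c=(1-r)^2$. The rate function of $\Delta/\mu$ is
$$I_v(y)=\sup_{z>0}\,[\,y\ln z+1+v-vz-1/z\,].$$
If $y=1/z-vz>0$, then
$$I_v(-y)=1+v-vz-1/z-y\ln z,\qquad I_v(y)=I_v(-y)+y\ln(1/v).$$
Call $y>0$ *admissible* at $v\in[0,1)$ if $\kappa I_v(-y)<1<\kappa I_v(y)$. Its *yield* is $[1-\kappa I_v(-y)]/y>0$.

For $v<v_c$, let $z\in(1,v^{-1/2})$ solve $1+v-vz-1/z=1/\kappa$. The corresponding $y$ is admissible and has yield $\kappa\ln z$.

For $v>v_c$ we have $\kappa I_v(0)=\kappa(1-\sqrt v)^2<1$. Take $y$ slightly above the positive root of $\kappa I_v(y)=1$. It is admissible, with yield arbitrarily close to $\kappa\ln(1/v)$.

At $v=v_c$, every small $y>0$ is admissible. The admissible set is open and its sections are intervals. These choices can therefore be joined near $v_c$ into a continuous admissible function $y(v)$ on $[0,v_+]$. For $v_+$ close to $1$, its total yield falls short of
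$$\kappa\int_0^{v_c}\ln z\,dv+\kappa\int_{v_c}^1\ln\frac1v\,dv\tag{14}$$
by as little as we wish.

In the first integral, $v=1/z-r^2/(z-1)$, and $z$ runs from $1/(1-r^2)$ to $1/(1-r)$. Integrating by parts, the two integrals equal
$$-(1-r)^2\ln(1-r)-r+r^2-r^2\ln r\qquad\text{and}\qquad2r-r^2+2(1-r)^2\ln(1-r).$$
Thus (14) equals $S(\kappa)$.

Take $d=\mu y$, $\Theta=(1-2\gamma)d$ and $\beta=\kappa I_v(-y)+\gamma$, with $\gamma$ small. Chernoff's bound gives (a), uniformly in $v$ by compactness. Stirling's formula at the Poisson values $\lfloor\mu'z\rfloor$ and $\lfloor\mu/z\rfloor$, where $y=1/z-vz$, gives (b). ∎

Extend $\Theta$ as a constant beyond $v_+$. To prove (ii), we first bound the probability that the sweep ends at a given solution $\tau$.

Consider a formula conditioned on being satisfied by $\tau$. At the cost of a factor $e^{O(2^{-k}N)}$ in probabilities, we may let each clause satisfied by $\tau$ appear an independent Poisson number of times, with mean $M/(2N)^k$. Fix batch numbers for which every batch has $(1+o_N(1))N/K$ variables. Number the visited variables $t=1,2,\dots$ in decreasing order of batch.

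The *reverse process* starts from $\tau$ and examines these variables one at a time, possibly flipping them. Let $\Delta_t$ be the score of variable $t$ when it is examined. At step $t$, reveal the number of clauses that flipping $t$ would break. In all clauses found so far, reveal the positions occupied by the variables $1,\dots,t$.

In a clause broken by flipping $t$, the last variable whose literal is true under $\tau$ is $t$. No such clause has been examined before. Given the past, their number is therefore Poisson with mean $\mu+o_N(1)$.

The unrevealed positions of the clauses already found are independent and uniform on the remaining variables. Let $n_C$ be the number of such positions in a clause $C$ just before step $t$. The number of clauses repaired by flipping $t$ is then, within total variation $o_N(1)$, an independent Poisson variable with mean
$$\mu_t=\sum_{C\text{ violated}}\frac{n_C}{N-t+1}.$$

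The flipping rule is as follows. If $v<v_+$ and $|\mu_t-\mu v|\le5\sqrt\mu$, variable $t$ may be flipped, but only on the event $|\Delta_t+d(v)|\le\gamma d(v)$. On that event it is flipped with the probability that makes the overall chance of a flip, given the past, equal to $k^{\gamma-1}$. By (b), this probability is at most $2k^{\gamma-1+\beta(v)}\le1$. In all other cases there is no flip.

For large $K$, the following four properties hold outside probability $e^{-N/k^4}$.

1. *Always $|\mu_t-\mu v|\le4\sqrt\mu$.* The variable tuples of the clauses found at successive steps form independent Poisson processes. Since $t\le(1+o_N(1))N/L^2$, Bernstein's inequality shows that a clause has $|n_C-k(N-t+1)/N|>\sqrt k$ with probability at most $e^{-L^2/5}$. By a Poisson tail bound and a union bound over $t$, there are never more than $N/k^2$ such clauses. Summing over the violated clauses gives the claim.
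2. *The process reaches $v_+$.* By (13), $O(NL/k)$ flips suffice. Until then, flips occur with probability $k^{\gamma-1}$ at each of about $N/L^2$ steps. Azuma's inequality applies.
3. *At most $2N/k$ steps have $\Delta_t\ge\Theta(v)-1$.* This follows from (a) and Azuma's inequality.
4. *At most $N/k^2$ variables share a clause with another variable of their batch.* The number of clauses responsible is Poisson with mean $O(k^2M/K)$.

Take a reverse path with these properties. Consider the forward sweep that starts from its endpoint and flips the same variables. That sweep outputs $\tau$.

Outside the exceptions in property 4, the forward score of variable $t$ is $-\Delta_t$ if it is flipped, and $\Delta_t$ if it is not. Within a batch, $v$ varies by $O_k(1/K)$, so $\Theta(v)$ varies by less than $1$ for large $K$.

A flipped variable has $-\Delta_t\ge\Theta(v)+1$, so the sweep flips it with probability $\frac12$. By property 3, all but $2N/k$ of the other variables are left alone with probability $1-k^{-2}$. Those $2N/k$ variables each contribute a factor at least $\frac12$, and the exceptions each contribute at least $k^{-2}$. Hence, for the given formula,
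$$\frac{\mathbb P_{\rm forward}(\text{path})}{\mathbb P_{\rm reverse}(\text{path})}\ge2^{-N}e^{-O(N/k)}\prod_{\rm flips}\frac{k^{1-\beta(v)-\gamma}}4\ge2^{-N}\exp\Big\{\big(1-\tfrac34\varepsilon\big)S(\kappa)\frac{NL}k\Big\}.\tag{15}$$
The last inequality is a Riemann sum for (13), since each flip raises $v$ by at most $(1+\gamma)d(v)/(aN)$.

Distinct reverse paths give distinct forward paths. Sum (15) over them, average over the batch numbers, and apply Markov's inequality over the formula. Outside probability $e^{-N/k^5}$ under the conditioned law, the sweep outputs $\tau$ with probability at least one third of the right side of (15). Call a solution *good* if this bound holds for it.

Let $\mathcal N$ be the number of solutions of an unconditioned formula, so that $\mathbb E\mathcal N=2^Ne^{-aN-O(2^{-k}N)}$. The expected number of solutions that are not good is at most $e^{-N/k^5}\,\mathbb E\mathcal N$. We now use a result of [14, Lemma 22], restated in [8, Lemma 2.2]: for large $k$ and $\alpha<2^k\ln2-k$, w.h.p.
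$$\mathcal N\ge e^{-O(k2^{-k}N)}\,\mathbb E\mathcal N.$$
So w.h.p. at least half of the solutions are good. Adding their output probabilities gives a success probability of at least $\exp\{-aN+(1-\varepsilon)S(\kappa)NL/k\}$. This proves (ii) and the Theorem. ∎

For large $k$, the cost of solving random $k$-SAT by restarting a local heuristic is thus known throughout the stated range of ratios. Two features reported in [1] for one heuristic hold for the optimal one, to the precision of the Theorem. Runs of linear length attain the optimum, and the restart exponent on a typical formula agrees with the exponent of the averaged success probability.

The proof says nothing about small $k$, such as $k=3$. Nor does it cover radii that grow with $N$, which excludes in particular unlimited unit propagation and backtracking. Whether some polynomial-time procedure has a larger gain than $S(\kappa)$ remains open.
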